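\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Delay Bounds for Strict Priority and Credit-Based Shaping at a TSN Port: How Far They Can Be Improved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang recently derived packet-level delay bounds for strict priority (SP) and the credit-based shaper (CBS) at one port with token-bucket traffic. This paper examines how far they can be improved. For SP, the minimum packet lengths of the higher-priority flows allow a quantity $\Gamma$ to be subtracted from their total burst. The resulting bound is the exact worst-case delay if each flow may use all lengths in a range spanning a factor of two and each higher-priority bucket holds three minimum-length packets. An explicit formula determines $\Gamma$ within a factor $1+\sqrt2$ at every load, whereas the quadratic correction known from real-time scheduling can fall short by a factor linear in the number of flows. The exact value of $\Gamma$ is tied to exact covering systems of the integers. As a result, with the number of flows part of the input, computing the worst-case SP delay is strongly NP-hard, even if all flows share one range of lengths. For a CBS whose credit is frozen during higher-priority transmissions, Jiang's bound is shown not to hold, and a corrected bound is proved. Under the same packet conditions it is exact in two regimes, one of which includes all ports where no CBS packet exceeds the maximum lower-priority packet length.
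\end{abstract}

\section{Introduction}\label{sec-1}

Time-Sensitive Networking (TSN) equips Ethernet with transmission selection algorithms under which latency can be guaranteed \cite{8021Q}. Two basic ones are non-preemptive Strict Priority (SP) and the Credit-Based Shaper (CBS). A guarantee for a path is commonly assembled from bounds for single ports, so any slack or error in a nodal bound is repeated at every hop.

Network calculus \cite{Chang00, NetCal} is the usual tool for nodal bounds. Bounds for SP and CBS were derived in \cite{MB14, ECRTS16, Ehsan18} and sharpened in \cite{Ehsan19, Ehsan23}. Jiang \cite{Jiang24} observed that several service curves in use ignore packetization. He introduced the $g^x$-server model and derived new bounds from it. These exploit the minimum packet length of the queue under study, but describe the higher-priority traffic only by its total burst and rate. A term containing the minimum packet length of that traffic appears in one proof \cite[Appendix C]{Jiang24} and is then dropped. Real-time scheduling theory has corrections of this kind for jobs of fixed length \cite{DB08, BPD15, k2Q}. In that setting, exact response times are NP-hard to compute \cite{ER08}, although they can be found in pseudo-polynomial time.

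In this paper, we ask how large the dropped term can be made. To keep a packet waiting, the higher-priority flows must keep the link busy, and each of them can spend tokens only a whole packet at a time. When they finally give up the link, they still hold some tokens. We define $\Gamma$ as the least possible total of these unspent tokens. Under a condition on packet lengths and bucket sizes (Condition A in Section \ref{sec-2}), it accounts for all the slack in Jiang's SP bound. For CBS with frozen credit, a second correction is needed, and it has the opposite sign. The contributions are:
\begin{itemize}
\item An improved SP bound that is exact under Condition A, cf. Theorem \ref{th-sp};
\item An explicit $G$ with $(\sqrt2-1)G\le\Gamma\le G$ for all parameter values, cf. Theorem \ref{th-G};
\item A connection between $\Gamma$ and exact covering systems, which makes the worst-case SP delay strongly NP-hard to compute when the number of flows is unbounded, cf. Theorem \ref{th-cover} and Corollary \ref{cor-hard};
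\item A counterexample to the frozen-credit bound of \cite{Jiang24}, and a replacement that also improves on \cite{Ehsan18}, with matching lower bounds in two regimes, cf. Proposition \ref{pr-cex} and Theorem \ref{th-cbs}.
\end{itemize}

Section \ref{sec-2} gives the model and Section \ref{sec-3} the existing bounds. Section \ref{sec-4} presents the counterexample and introduces $\Gamma$, whose size is studied in Section \ref{sec-5}. Section \ref{sec-6} derives the delay results, and Section \ref{sec-7} concludes.

\section{Transmission Selection and System Model}\label{sec-2}

\subsection{SP and CBS}

We consider one link of rate $1$. For a link of rate $c$, divide every length, burst and rate by $c$. Under SP, a free link starts a packet from the highest-priority nonempty queue that is allowed to transmit, and this transmission is not interrupted.

An unshaped queue is always allowed to transmit. A CBS queue is allowed to do so when its credit is nonnegative. With idle slope $I\in(0,1)$, the credit starts at zero and evolves as in \cite{Ehsan18, Jiang24}:
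\begin{itemize}
\item It falls at rate $1-I$ during a CBS transmission.
\item It is frozen during a higher-priority transmission.
\item At other times, it rises at rate $I$ if it is negative or a CBS packet is waiting, and otherwise stays at zero.
\item If it is positive when a departure empties the CBS queue, it is reset to zero.
\end{itemize}
Simultaneous events are handled in the order: departure and reset, arrivals, selection.

\subsection{System Model}

The port is initially empty and loses no packets. Packet lengths are positive real numbers, and finitely many packets arrive in any bounded interval. Traffic is $(\sigma,\rho)$-constrained if the packets arriving in any interval $[s,t]$ have total length at most $\sigma+\rho(t-s)$.

The \emph{considered queue} is FIFO. Its input is $(\sigma,\rho)$-constrained with $\rho>0$, and its lengths lie in $[l^m,l^M]$, where $0<l^m\le l^M\le\sigma$. \emph{Lower-priority traffic} is arbitrary, with lengths at most $\lambda\ge0$ (written $l^{M_l}$ in \cite{Jiang24}).

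\emph{Higher-priority traffic} consists of $k$ flows in unshaped queues. It does not matter which flows share a queue. Flow $j$ is $(\sigma_j,\rho_j)$-constrained with $\rho_j>0$, and its lengths lie in $[\ell_j,\ell_j^M]$, where $0<\ell_j^M\le\sigma_j$. We write
$$
\sigma_u=\sum_j\sigma_j,\qquad \rho_u=\sum_j\rho_j,\qquad \delta=1-\rho_u,
$$
and assume $\delta>0$. All $\ell_j$ are positive, except in the case of \emph{no minimum length}, where all are zero.

The worst-case delay of the considered queue is the supremum of its packet delays over all such traffic. It is denoted by $D^{SP}$ if the queue is unshaped and by $D^{CBS}$ if it uses CBS. Our lower bounds on delay need the following condition, and our upper bounds do not.

\vspace{4pt}
\noindent{\bf Condition A:} \emph{$l^M\ge2l^m$, and for every $j$, $\ell_j^M\ge2\ell_j$ and $\sigma_j\ge3\ell_j$.}
\vspace{4pt}

Any amount of at least $\ell>0$ can be cut into parts with lengths in $[\ell,2\ell)$. In particular, under Condition A, a burst $\sigma$ can be cut into two or more admissible packets of which the last has length $l^m$. We call this a \emph{full batch}.

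\subsection{Additional Notation}

Packet $n\ge1$ of the considered queue has length $l(n)$, arrives at $a(n)$, starts transmission at $e(n)$, and departs at $d(n)=e(n)+l(n)$. Let $L(m,n)=\sum_{i=m}^{n-1}l(i)$.

We denote by $\theta(t)$ the amount of time in $[0,t]$ during which the link is \emph{not} transmitting higher-priority packets. An instant $t$ is \emph{clear} if every higher-priority packet that arrived strictly before $t$ has departed by $t$. The clear instants form a closed set. It contains $0$ and the start time of every packet that is not of higher priority.

\section{Existing Bounds}\label{sec-3}

\begin{definition}[\cite{Jiang24}]
A system is a $g^x$-server if, for all $n$,
$$
d(n)\le\max_{m\le n}\{a(m)+g(L(m,n))\}+x(l(n)).
$$
\end{definition}

Take $g(v)=v/r+E$ and $x(v)=v$, with $\rho\le r\le1$. Since $L(m,n)\le\sigma-l(n)+\rho(a(n)-a(m))$, the delay is at most
\begin{equation}\label{eq-B}
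B(r,E)\equiv\frac{\sigma-l^m}{r}+E+l^m .
\end{equation}

Let $R=I\delta$. In this notation, Theorems 3 and 6 of \cite{Jiang24} state, respectively, that
\begin{align}
D^{SP}&\le B\big(\delta,(\sigma_u+\lambda)/\delta\big) &&\text{if }\rho\le\delta, \label{eq-Jsp}\\
D^{CBS}&\le B\big(R,(\sigma_u+\lambda)/\delta\big) &&\text{if }\rho\le R. \label{eq-Jcbs}
\end{align}
The other two CBS settings of \cite{Jiang24} have $k=0$. For $\rho\le R$, Mohammadpour et al. \cite[Theorems III.1 and III.2]{Ehsan18} give
\begin{equation}\label{eq-M}
D^{CBS}\le B\Big(R,\frac{\sigma_u+\lambda+\rho_u\max\{\lambda,l^M\}}{\delta}\Big).
\end{equation}
They show tightness by an example in which the longest packet has lower priority and the higher-priority traffic is fluid.

For a numbering of the higher-priority flows, put $Q_j=\rho_j+\dots+\rho_k$. For sporadic tasks with execution times $\ell_j$ and utilizations $\rho_j$, the quadratic response-time bound of Bini, Parri and Dossena \cite{BPD15} and of Chen, Huang and Liu \cite{k2Q} subtracts
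\begin{equation}\label{eq-GQ}
\Gamma_Q=\min\sum_j\ell_jQ_j
\end{equation}
from the higher-priority burst, the minimum being over all numberings. It is the strongest closed-form correction of this kind that we know of.

\section{Impact of Higher-Priority Traffic on the Analysis}\label{sec-4}

\subsection{Backlog Built Up Before the Credit Is Frozen}

Let $I=1/2$ and $\lambda=10$. One higher-priority flow sends unit packets at times $0.5,2.5,4.5,\dots$, so $\sigma_u=1$, $\rho_u=1/2$ and $R=1/4$. Two unit CBS packets arrive at time $10$. With $\sigma=2$ and $l^m=1$, the right side of (\ref{eq-Jcbs}) is $27$.

Let a lower-priority packet occupy $[0,10]$. Ten higher-priority packets then occupy $[10,20]$. The first CBS packet is sent in $[20,21]$ and leaves the credit at $-1/2$. Higher-priority packets are sent in $[21,22]$ and $[22.5,23.5]$. At time $23.75$ the link is idle and the credit is $-1/8$, so a second lower-priority packet can occupy $[23.75,33.75]$. Ten more higher-priority packets follow, and the second CBS packet departs at $44.75$. Its delay is $34.75$, which proves the following.

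\begin{proposition}\label{pr-cex}
The bound (\ref{eq-Jcbs}) does not hold in general. Neither, therefore, do the $g^x$-server characterizations in \cite[Theorem 6(i)]{Jiang24}, which imply it.
\end{proposition}

The proof in \cite{Jiang24} counts only higher-priority traffic that arrives after the first CBS packet, whereas five packets here arrive before it. The use of two blocking packets is taken from the tightness example in \cite{Ehsan18}.

\subsection{Unspent Tokens}

We now look backwards from the instant at which the higher-priority flows give up the link. In the next definition, $N_j(t)$ stands for the traffic of flow $j$ in the last $t$ time units, and $b_j$ for the tokens with which the flow is left.

\begin{definition}
A \emph{plan} consists of nondecreasing right-continuous step functions $N_1,\dots,N_k$ on $[0,\infty)$, with $N_j(0)=0$, such that every jump of $N_j$ is at least $\ell_j$ and
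$$
N(t)\equiv\sum_jN_j(t)\le t\qquad\text{for all }t\ge0 .
$$
Its \emph{cost} is $\sum_jb_j$, where $b_j=\sup_{t\ge0}\{\rho_jt-N_j(t)\}$. The \emph{unspent burst} $\Gamma$ is the infimum of the costs of all plans. With no minimum length, or with $k=0$, we set $\Gamma=0$.
\end{definition}

Thus $\Gamma$ depends only on the $\rho_j$ and $\ell_j$. The plan $N_j(t)=\ell_j\lfloor\rho_jt/\ell_j\rfloor$ shows that $\Gamma\le\sum_j\ell_j$. For a plan of finite cost, put
$$
u_j(t)=b_j+N_j(t)-\rho_jt\ \ge0 .
$$
We call the plan \emph{tight} if, for every $j$, $u_j<2\ell_j$ at all times and $N_j$ jumps only when $u_j$ has run down to zero. The first jump of $N_j$ is then at $b_j/\rho_j$.

\begin{lemma}\label{lm-tight}
Let all $\ell_j>0$. For every $\epsilon>0$ there is a tight plan of cost less than $\Gamma+\epsilon$.
\end{lemma}

\begin{proof}
Take a plan of cost less than $\Gamma+\min\{\epsilon,\delta\min_j\ell_j\}$. Suppose $b_j\ge\ell_j$ for some $j$. Delay the whole plan by $\ell_j$ and give $N_j$ an extra jump of size $\ell_j$ at time $\ell_j$. In the resulting plan, each $b_i$ has grown by $\rho_i\ell_j$, and $b_j$ has in addition fallen by $\ell_j$. The cost has fallen by $\delta\ell_j$, to below $\Gamma$, which is impossible. Hence $b_j<\ell_j$ for all $j$.

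Cut each jump of $N_j$ into parts with sizes in $[\ell_j,2\ell_j)$. Move each part to time $(b_j+v)/\rho_j$, where $v$ is the total size of the preceding parts of $N_j$. Since $u_j\ge0$, no part is moved earlier. The result is a tight plan with the same $b_j$.
\end{proof}

The next two lemmas show that $\Gamma$ determines how far the higher-priority flows can stretch a given amount of link time.

\begin{lemma}\label{lm-up}
If $s\le e$ are clear instants, then
\begin{equation}\label{eq-up}
\delta(e-s)\le\theta(e)-\theta(s)+\sigma_u-\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=e-s$. For $t\le\tau$, let $N_j(t)$ be the traffic of flow $j$ arriving in $[e-t,e)$. All of it is transmitted by $e$, so $N(t)\le t$. As $s$ is also clear, $N(\tau)=\tau-(\theta(e)-\theta(s))$. With no minimum length, (\ref{eq-up}) is just $N(\tau)\le\sigma_u+\rho_u\tau$.

Otherwise, put $N_j(t)=N_j(\tau)+\ell_j\lfloor\rho_j(t-\tau)/\ell_j\rfloor$ for $t>\tau$. This gives a plan, and
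$$
\rho_jt-N_j(t)\le\sigma_j+\rho_j\tau-N_j(\tau)\qquad\text{for all }t.
$$
For $t\le\tau$ this is the token-bucket constraint, and for $t>\tau$ it follows from $\ell_j\le\sigma_j$. Summing over $j$ gives $\Gamma\le\sigma_u+\rho_u\tau-N(\tau)$, which is (\ref{eq-up}).
\end{proof}

\begin{lemma}\label{lm-low}
Assume Condition A, and let $s\ge0$, $W>0$ and $\epsilon>0$. There is admissible higher-priority traffic, none of it before $s$, with the following property. Whatever the other traffic, if a packet not of higher priority starts at a time $e$ with $\theta(e)-\theta(s)\ge W$, then
$$
\delta(e-s)\ge W+\sigma_u-\Gamma-\epsilon .
$$
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. With no minimum length, we may impose small positive $\ell_j$, at a loss of at most $\sum_j\ell_j$. So let all $\ell_j>0$, and take $s=0$. Choose a tight plan of cost $S<\Gamma+\epsilon$, and put $\tau=(W+\sigma_u-S)/\delta>0$.

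For each jump of $N_j$ at a time $t\le\tau$, flow $j$ sends a packet of that size at time $\tau-t$. At time $0$ it also sends the amount $\sigma_j-u_j(\tau)\ge\ell_j$, cut into admissible packets. For $0\le z<\tau$, its traffic in $[0,z]$ is
$$
\sigma_j+\rho_jz-u_j\big((\tau-z)^-\big)\le\sigma_j+\rho_jz .
$$
Its traffic in $[z',z]$ with $z'>0$ is at most $\rho_j(z-z')+2\ell_j$. The flow is therefore admissible.

Let $A(z)$ be the total higher-priority traffic in $[0,z]$. Summing the expression above gives, for $0\le z<\tau$,
$$
W+A(z)=\tau-N\big((\tau-z)^-\big)>z .
$$
The inequality is strict because $N$ is a step function, so that $N(t^-)<t$ for $t>0$. At time $e$ no higher-priority packet is waiting, so $e=\theta(e)+A(e)\ge W+A(e)$. Hence $e\ge\tau$.
\end{proof}

\section{The Size of the Unspent Burst}\label{sec-5}

In this section all $\ell_j$ are positive. The functions $u_j$ behave like stock levels. Bounding the peak of a total stock by its time average is a classical device in inventory theory \cite{Anily91, GQS96}, and both proofs below build on it.

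\subsection{An Explicit Estimate}

Define, with the minimum over all numberings of the flows,
\begin{equation}\label{eq-G}
G=\min\sum_{j=1}^k\ell_j\,\frac{Q_j}{\delta+Q_j}.
\end{equation}
If the flows have a common minimum length, the minimum is attained for $\rho_1\ge\dots\ge\rho_k$, since this numbering minimizes every $Q_j$.

\begin{theorem}\label{th-G}
For all rates with $\delta>0$ and all minimum lengths,
$$
(\sqrt2-1)\,G\le\Gamma\le G \qquad\text{and}\qquad \delta G\le\Gamma_Q\le\Gamma .
$$
\end{theorem}

\begin{proof}
Fix a numbering and times $0=t_0\le t_1\le\dots\le t_k$. Put $f_j=Q_j/(\delta+Q_j)$, $f_{k+1}=0$, $y_0=0$ and
$$
y_j=t_j-\sum_{i\le j}\rho_i(t_j-t_i).
$$
Then $y_j-y_{j-1}=(\delta+Q_j)(t_j-t_{j-1})$. Summing by parts twice,
\begin{equation}\label{eq-parts}
\sum_j\rho_jt_j=\sum_jf_j(y_j-y_{j-1})=\sum_j(f_j-f_{j+1})y_j ,
\end{equation}
and the weights $f_j-f_{j+1}$ are positive.

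For the upper bound, take a numbering that attains $G$ and set $t_j=t_{j-1}+\ell_j/(\delta+Q_j)$. Then $y_j=\ell_1+\dots+\ell_j$. Let $N_j$ jump by $\ell_j$ at the times $t_j+n\ell_j/\rho_j$, $n\ge0$. We have $N(t)=0$ for $t<t_1$. If $j$ is the largest index with $t_j\le t$, then
$$
N(t)\le y_j+\sum_{i\le j}\rho_i(t-t_i)=t_j+(t-t_j)\sum_{i\le j}\rho_i\le t .
$$
This is a plan with $b_j=\rho_jt_j$, and by (\ref{eq-parts}) its cost is $G$.

For the lower bound, take any tight plan, put $t_j=b_j/\rho_j$, and number the flows so that the $t_j$ are nondecreasing. The cost is given by (\ref{eq-parts}). With $\kappa=\sqrt2-1$, it suffices by Lemma \ref{lm-tight} to show that $y_j\ge\kappa(\ell_1+\dots+\ell_j)$ for every $j$. Since $N(t)\le t$,
$$
\sum_{i\le j}u_i(t)\le t-\sum_{i\le j}\rho_i(t-t_i).
$$
The right side is affine in $t$, so its mean over $[0,2t_j]$ is $y_j$. It remains to show that each $u_i$ with $i\le j$ has mean at least $\kappa\ell_i$ over this interval.

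Rescale time and size so that $\ell_i=\rho_i=1$. The first jump of $u_i$ divides the interval into a part of length $\alpha$ followed by a part of length $\beta\ge\alpha$. The integral over the first part is $\alpha^2/2$. The second part consists of teeth of height at least $1$, the last possibly incomplete, and each has mean at least $1/2$. The integral over it is thus at least $\beta/2$. If $\beta\le1$, it is at least $\beta-\beta^2/2$. Because $\kappa^2+2\kappa=1$,
\begin{equation}\label{eq-sq}
\tfrac12\alpha^2+\tfrac12-\kappa(\alpha+1)=\tfrac12(\alpha-\kappa)^2\ge0 .
\end{equation}
For $\beta\ge1$, this and $\kappa<1/2$ give $\alpha^2/2+\beta/2\ge\kappa(\alpha+\beta)$. For $\alpha\le\beta\le1$, the expression $\alpha^2/2+\beta-\beta^2/2-\kappa(\alpha+\beta)$ is concave in $\beta$. It equals $(1-2\kappa)\alpha\ge0$ at $\beta=\alpha$, and is nonnegative at $\beta=1$ by (\ref{eq-sq}). So the mean is at least $\kappa$ in both cases.

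Finally, $t_j\ge N(t_j)\ge\ell_1+\dots+\ell_j$ in the same plan, so its cost is at least $\sum_j\ell_jQ_j$. This gives $\Gamma\ge\Gamma_Q$. The inequality $\Gamma_Q\ge\delta G$ holds term by term.
\end{proof}

For unequal lengths, the minimization in (\ref{eq-G}) can be replaced by sorting. It is a single-machine scheduling problem with job sizes $\rho_j$, weights $\ell_j$, completion times $Q_j$ and the cost function $Q/(\delta+Q)$. For any concave increasing cost function vanishing at zero, processing jobs in nonincreasing order of weight over size is within a factor $(1+\sqrt3)/2$ of optimal \cite{SW10}. The sum $G'$ obtained by numbering the flows in nondecreasing order of $\ell_j/\rho_j$ therefore satisfies $0.3\,G'\le\Gamma\le G'$.

\subsection{Exact Covering Systems}

The precise position of $\Gamma$ between these bounds depends on arithmetic relations among the rates. Positive integers $p_1,\dots,p_k$ \emph{admit an exact covering system} if there are residues $a_j$ such that the classes $a_j+p_j\mathbb Z$ partition $\mathbb Z$. The next theorem is proved in the Appendix.

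\begin{theorem}\label{th-cover}
Let $p_1,\dots,p_k$ be positive integers with $\sum_j1/p_j=1$, and let $P=\max_jp_j$. Let $0<\delta\le(200P^4)^{-2}$, $\rho_j=(1-\delta)/p_j$ and $\ell_j=1$.

(i) If the $p_j$ admit an exact covering system, then $\Gamma\le\frac{k+1}{2}$.

(ii) Otherwise, $\Gamma\ge\frac{k+1}{2}+\frac{1}{400P^3}$.
\end{theorem}

\subsection{Comparison}

For $k=1$, Theorem \ref{th-G} gives $\Gamma=G=\rho_1\ell_1$, and $\Gamma/\delta$ is precisely the term dropped in \cite{Jiang24}. At light load, the theorem shows that $\Gamma_Q$ is nearly optimal, since $\Gamma_Q\le\Gamma\le\Gamma_Q/\delta$.

At high load, $\Gamma_Q$ can be far from optimal. Take $\ell_j=1$ and $\rho_j=2^{-j}$. Then $\Gamma_Q=\sum_jj2^{-j}<2$, while $G=k-1+2^{-k}$. Hence $\Gamma>(\sqrt2-1)(k-1)$.

The constant $\sqrt2-1$ cannot be replaced by one larger than $1/2$. For $k$ flows with equal rates and $\ell_j=1$, the round-robin plan with unit jumps at times $1,2,\dots$ costs $(k+1)\rho_u/2$, while $G\to k$ as $\delta\to0$.

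\section{Service and Worst-Case Delay for SP and CBS}\label{sec-6}

\subsection{Standalone SP}

\begin{theorem}\label{th-sp}
Let $E^{SP}=(\sigma_u+\lambda-\Gamma)/\delta$.

(i) The unshaped considered queue is a $g^x$-server with $g(v)=v/\delta+E^{SP}$ and $x(v)=v$.

(ii) If $\rho\le\delta$, then
\begin{equation}\label{eq-sp}
D^{SP}\le\frac{\sigma-l^m+\sigma_u+\lambda-\Gamma}{\delta}+l^m ,
\end{equation}
with equality under Condition A.
\end{theorem}

\begin{proof}
Consider packet $n$. Let $s$ be the last instant not after $e(n)$ by which all earlier arrivals to the considered and higher-priority queues have departed. Then $s$ is clear and $s\le a(n)$. Let $m$ be the first packet with $a(m)\ge s$. In $(s,e(n)]$ the link is never idle and starts no lower-priority packet, so $\theta(e(n))-\theta(s)\le\lambda+L(m,n)$. Lemma \ref{lm-up} gives $e(n)\le a(m)+L(m,n)/\delta+E^{SP}$. This proves (i), and (\ref{eq-sp}) follows from (\ref{eq-B}).

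For equality, start a lower-priority packet of length $\lambda$ at time $0$ (none if $\lambda=0$), and let a full batch arrive at a small time $\epsilon$. Apply Lemma \ref{lm-low} with $s=\epsilon$ and $W=\lambda-\epsilon+\sigma-l^m$. The delay of the last packet is within $2\epsilon/\delta$ of the right side of (\ref{eq-sp}).
\end{proof}

Under Condition A, the bound (\ref{eq-Jsp}) can thus be lowered by $(\sqrt2-1)G/\delta$, and cannot be lowered by more than $G/\delta$. Closing this gap exactly is intractable in general.

\begin{corollary}\label{cor-hard}
With $k$ part of the input, computing $D^{SP}$ is strongly NP-hard, even if every flow has the length range $[1,2]$ and all $\sigma_j=3$. Unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial-time approximation scheme for $D^{SP}$.
\end{corollary}

\begin{proof}
Kobayashi, Lin and Swernofsky \cite{KLS26}, strengthening \cite{KM26}, proved that the following problem is NP-complete even with unary input. Given positive integers $p_j$ with $\sum_j1/p_j=1$, can one task be assigned to every integer so that any $p_j$ consecutive integers contain task $j$? Counting over a common multiple of the $p_j$ shows that any $p_j$ consecutive integers then contain task $j$ exactly once. So the question is whether the $p_j$ admit an exact covering system.

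Use the rates of Theorem \ref{th-cover} with $\delta=(200P^4)^{-2}$, and put $\sigma=\lambda=2$ and $\rho=\delta/2$. All numerators and denominators are polynomially bounded, and Condition A holds. By Theorem \ref{th-sp}, $D^{SP}=(3k+3-\Gamma)/\delta+1$. Theorem \ref{th-cover} separates the two answers at a known threshold, with a gap of $1/(400P^3\delta)$. Since $k\le P$, we have $D^{SP}\le7P/\delta$, so the relative gap is at least $1/(2800P^4)$.
\end{proof}

\subsection{SP and CBS in Combination}

In the example of Section \ref{sec-4}, a lower-priority packet lets higher-priority backlog build up before the CBS burst arrives. An earlier CBS packet can play the same role, which is why $l^M$ appears in (\ref{eq-M}). Such a packet, however, uses up both credit and tokens of the considered queue. For $\rho\le R$, the length that it can contribute is governed by
\begin{gather*}
\Lambda_1=\frac{\rho\lambda}{\delta(1-\rho)},\qquad
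\Lambda_2=\frac{\rho\lambda-\delta(1-\rho/R)\,l^m}{\delta-\rho},\\
\Lambda(\rho)=\max\big\{\lambda,\ \min\{l^M,\max\{\Lambda_1,\Lambda_2\}\}\big\}.
\end{gather*}
Note that
\begin{equation}\label{eq-Lam}
\max\{\Lambda_1,\Lambda_2\}\le\frac{\rho\lambda}{\delta-\rho}\le\frac{I\lambda}{1-I},
\end{equation}
with equality throughout for $\rho=R$. In particular, $\Lambda(\rho)=\lambda$ if $l^M\le\lambda$ or $\rho\le\delta/2$. The proof of the next theorem is in the Appendix.

\begin{theorem}\label{th-cbs}
Let $\rho\le R$ and $E(q)=(\sigma_u+\lambda+\rho_uq-\Gamma)/\delta$.

(i) The CBS queue is a $g^x$-server with $g(v)=v/R+E(\Lambda(R))$ and $x(v)=v$.

(ii) The worst-case delay satisfies
\begin{equation}\label{eq-cbs}
D^{CBS}\le\frac{\sigma-l^m}{R}+\frac{\sigma_u+\lambda+\rho_u\Lambda(\rho)-\Gamma}{\delta}+l^m .
\end{equation}

(iii) Under Condition A, $D^{CBS}\ge B(R,E(\lambda))$. Hence (\ref{eq-cbs}) is then an equality if $l^M\le\lambda$, or $\rho\le\delta/2$, or $k=0$.

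(iv) Under Condition A, (\ref{eq-cbs}) is also an equality if the higher-priority traffic has no minimum length, $l^m\le\lambda$ and $\sigma\ge l^m+l^M$.
\end{theorem}

Table \ref{tb} compares the bounds. For $k=0$, part (iii) shows that the bounds of \cite{Jiang24} for a standalone CBS and for a CBS at the highest priority cannot be improved when $l^M\ge2l^m$. For $k\ge1$ and under Condition A, the ratio of $D^{CBS}$ to the right side of (\ref{eq-Jcbs}) tends to $1+\rho_u$ as $\lambda$ grows.

\begin{table}[htb]
\caption{The value of $\delta E$ in the delay bound $B(r,E)$}\label{tb}
\centering
\begin{tabular}{|l|l|}
\hline
SP, \cite{Jiang24} & $\sigma_u+\lambda$\\ \hline
SP, Theorem \ref{th-sp} & $\sigma_u+\lambda-\Gamma$\\ \hline
CBS, \cite{Jiang24} (not valid in general) & $\sigma_u+\lambda$\\ \hline
CBS, \cite{Ehsan18} & $\sigma_u+\lambda+\rho_u\max\{\lambda,l^M\}$\\ \hline
CBS, Theorem \ref{th-cbs} & $\sigma_u+\lambda+\rho_u\Lambda(\rho)-\Gamma$\\ \hline
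\end{tabular}
\end{table}

Whenever (\ref{eq-cbs}) is an equality for $\rho=R$, it follows from (\ref{eq-B}) that the constant in (i) is the least possible. Even then, (\ref{eq-B}) need not give the exact delay at lower rates. For example, take $k\ge1$, $I=3/4$ and $l^M\ge3\lambda$ in the setting of (iv). Then $\Lambda(\delta/2)=\lambda$ and $\Lambda(R)=3\lambda$. The worst-case delay thus depends on $\rho$, while (\ref{eq-B}) does not.

\section{Concluding Remarks}\label{sec-7}

Under Condition A, the slack in the SP bound of \cite{Jiang24} is exactly $\Gamma/\delta$. An explicit formula gives this slack within a factor $1+\sqrt2$, and computing it exactly is strongly NP-hard. The frozen-credit bound of \cite{Jiang24} benefits from the same correction, but it needs an additional term to be valid.

Two questions remain open. The best constant in the lower bound of Theorem \ref{th-G} lies between $\sqrt2-1$ and $1/2$, and we have not determined it. Nor have we determined $D^{CBS}$ outside the cases in Theorem \ref{th-cbs}(iii) and (iv). Under Condition A, our two bounds on it differ there by $\rho_u(\Lambda(\rho)-\lambda)/\delta$.

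\appendix

\noindent{\bf A. Proof of Theorem \ref{th-cover}}

\begin{proof}
For (i), take residues $a_j\in\{1,\dots,p_j\}$ of an exact covering system. Let $N_j$ jump by $1$ at the times $a_j+np_j$, $n\ge0$. Then $N(t)=\lfloor t\rfloor$ and $b_j=\rho_ja_j\le a_j/p_j$. The $k$ functions $a_j/p_j+N_j(t)-t/p_j$ and the function $t-\lfloor t\rfloor$ are periodic with mean $1/2$, and their sum is the constant $\sum_ja_j/p_j$. This gives the classical identity $\sum_ja_j/p_j=(k+1)/2$, and (i) follows.

For (ii), suppose that a tight plan has cost $S\le\frac{k+1}{2}+\frac1{400P^3}$. By Lemma \ref{lm-tight}, it suffices to extract an exact covering system from it. Put $w(t)=t-N(t)\ge0$, so that
\begin{equation}\label{eq-sum}
w(t)+\sum_ju_j(t)=S+\delta t .
\end{equation}

\emph{Step 1: an averaging inequality.} Let $v\ge0$ be a function on $[0,T]$ that has slope $-r$ between finitely many upward jumps, each of size at least $1$. We claim that
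\begin{equation}\label{eq-saw}
\int_0^T\big(v-\tfrac12\big)\,dt\ \ge\ \tfrac12\,\big|\{v>1\}\big|-\frac1{8r},
\end{equation}
where $|\cdot|$ is Lebesgue measure. The function $F=\frac12(\min\{v,1\}-\frac12)^2$ takes values in $[0,\frac18]$. It does not decrease at a jump, after which it equals $\frac18$. Between jumps, its derivative is $-r(v-\frac12)$ where $v<1$ and zero where $v>1$. Hence $\int_{\{v\le1\}}(v-\frac12)\ge-1/(8r)$, which gives (\ref{eq-saw}).

\emph{Step 2: a regular window.} Let $T=200P^5$. Let $\mathcal B$ be the set of times in $[0,T]$ at which $w$ or some $u_j$ exceeds $1$. Apply (\ref{eq-saw}) to each $u_j$ and to $t\mapsto w(T-t)$, and use (\ref{eq-sum}). Since $k\le P$ and $1/\rho_j\le2P$,
$$
|\mathcal B|\le\frac{T}{200P^3}+\delta T^2+\frac{1+2P^2}{4}<3P^2 .
$$
Divide $[0,T]$ into $25P^3$ intervals of length $8P^2$. One of them meets $\mathcal B$ in measure less than $\eta\equiv1/(8P)$. Let $J$ be the open interval obtained by removing length $\eta$ from both of its ends.

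If $u_j(t)>1+\eta$, then $u_j>1$ on $[t,t+\eta]$. If $w(t)>1+\eta$, then $w>1$ on $[t-\eta,t]$. Hence $w$ and all $u_j$ are at most $1+\eta$ on $J$.

\emph{Step 3: rounding.} In $J$, the function $w$ lies in $[1,1+\eta]$ just before a jump of $N$ and in $[0,\eta]$ just after it. So each jump belongs to a single flow, and consecutive jumps are between $1-\eta$ and $1+\eta$ apart. Number the jumps in $J$ consecutively.

A jump of $N_j$ in $J$ has size in $[1,1+\eta]$. As the plan is tight and $\delta\le\eta$, the time to the next jump of $N_j$ lies between $p_j$ and $p_j(1+\eta)/(1-\eta)$. If both jumps are in $J$ and their numbers differ by $m$, then
$$
p_j-1<\frac{p_j}{1+\eta}\le m\le\frac{p_j(1+\eta)}{(1-\eta)^2}\le p_j(1+4\eta)<p_j+1 .
$$
Thus $m=p_j$.

Every subinterval of $J$ of length $2P$ contains a jump of every $N_j$, because $2P\rho_j>1+\eta$. Every subinterval of length $2$ contains a jump of $N$. Consider the central part of $J$ of length $2P^2$. It contains at least $P^2$ jumps, and every flow has a jump in $J$ on each side of it. Among the central jumps, flow $j$ therefore owns exactly those whose numbers lie in one class $a_j+p_j\mathbb Z$.

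If two of these classes intersected, they would do so among any $P^2$ consecutive integers, and some jump would have two owners. The classes are thus disjoint. Their densities sum to $1$, so they partition $\mathbb Z$.
\end{proof}

\vspace{6pt}
\noindent{\bf B. Proof of Theorem \ref{th-cbs}, Parts (i) and (ii)}

\begin{proof}
Write $\Lambda=\Lambda(\rho)$ and $\mu=\delta/\rho\ge1/I>1$. The definitions of $\Lambda_1$ and $\Lambda_2$ can be restated as
\begin{equation}\label{eq-id}
\begin{aligned}
\lambda&=(\mu-1+\rho_u)\Lambda_1,\\
\lambda+l^m/I&=\mu l^m+(\mu-1)\Lambda_2 .
\end{aligned}
\end{equation}

\emph{Step 1: credit balance.} This step follows \cite{MB14, Ehsan18, Jiang24}. The credit can grow above zero only during a lower-priority transmission, and such a transmission starts only when the credit is at most zero. So the credit never exceeds $I\lambda$.

Call a CBS packet \emph{fresh} if on arrival it finds zero credit and no CBS packet waiting or in transmission. Packet $1$ is fresh. Given $n$, let $m\le n$ be the last fresh packet. Between $a(m)$ and $e(n)$ the credit is neither reset nor held at zero by an empty queue. Its value at $e(n)$ is therefore $I(\theta(e(n))-\theta(a(m)))-L(m,n)$, and
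\begin{equation}\label{eq-bal}
\theta(e(n))-\theta(a(m))\le L(m,n)/I+\lambda .
\end{equation}
For a clear instant $s\le a(m)$ and a packet $h\le m$, define
$$
Z_m(s,h)=\theta(a(m))-\theta(s)-\delta(a(h)-s).
$$
Lemma \ref{lm-up} on $[s,e(n)]$ and (\ref{eq-bal}) give
\begin{equation}\label{eq-main}
\delta(e(n)-a(h))\le Z_m(s,h)+\frac{L(m,n)}{I}+\lambda+\sigma_u-\Gamma .
\end{equation}

\emph{Step 2: the preceding packet.} For a fresh packet $m$, let $s_m$ be the last clear instant not after $a(m)$, and put $q_m=\theta(a(m))-\theta(s_m)$. Since $a(m)-s_m\ge q_m$,
\begin{equation}\label{eq-Z0}
Z_m(s_m,m)\le\rho_uq_m .
\end{equation}
In $(s_m,a(m)]$ the link is never idle and starts only higher-priority packets. So $q_m$ is part of a single transmission, in progress at $s_m$.

Suppose $q_m>\lambda$. That transmission is then of CBS packet $m-1$, so $q_m\le l(m-1)$ and $\theta(a(m))=\theta(d(m-1))$. The credit is frozen between $d(m-1)$ and $a(m)$, and $m$ is fresh. Hence packet $m-1$ finished with nonnegative credit, and started with credit at least $(1-I)l(m-1)$. This implies $l(m-1)\le I\lambda/(1-I)$.

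In all cases, then, $q_m\le\Lambda(R)$. Together with (\ref{eq-main}) and (\ref{eq-Z0}), this proves (i).

\emph{Step 3: going further back.} Put $\pi_m=\max\{q_m-\Lambda,0\}$. We show by induction on the fresh packets that there is a pair $(s,h)$ with
\begin{equation}\label{eq-Z1}
Z_m(s,h)\le\rho_u\Lambda+\mu L(h,m)-(\mu-1)\pi_m .
\end{equation}
If $q_m\le\Lambda$, as holds for $m=1$, this follows from (\ref{eq-Z0}). Otherwise let $l=l(m-1)\ge q_m>\Lambda$. Then $l^M>\Lambda$, so $\Lambda\ge\max\{\Lambda_1,\Lambda_2\}$. Let $m'$ be the previous fresh packet.

If $m'<m-1$, then $L(m',m-1)\ge l^m$. By (\ref{eq-bal}) and (\ref{eq-id}),
\begin{align*}
\theta(a(m))-\theta(a(m'))&\le L(m',m-1)/I+\lambda+l\\
&\le\mu L(m',m)-(\mu-1)(l-\Lambda_2).
\end{align*}
Adding this to (\ref{eq-Z1}) for $m'$ gives (\ref{eq-Z1}) for $m$, with the same pair.

If $m'=m-1$, this packet arrived with zero credit and started with positive credit. It was therefore blocked by a lower-priority packet that started at some time $s<a(m-1)$. In $[s,a(m)]$, the function $\theta$ grows only during these two packets. By (\ref{eq-id}),
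$$
Z_m(s,m-1)\le\lambda+l\le\rho_u\Lambda+\mu l-(\mu-1)(l-\Lambda),
$$
which again gives (\ref{eq-Z1}).

\emph{Step 4: the delay.} Let $\xi=\sigma-L(m,n+1)$, which may be negative, and
$$
X=\delta(e(n)-a(n))-\frac{\sigma-l(n)}{I}-\delta E(\Lambda).
$$
From (\ref{eq-main}), (\ref{eq-Z0}) and $a(n)\ge a(m)$, we get
$$
X\le\rho_u\pi_m-\xi/I .
$$
The token-bucket constraint gives $\delta(a(n)-a(h))\ge\mu(L(h,m)-\xi)$. With (\ref{eq-main}) and (\ref{eq-Z1}), this yields
$$
X\le(\mu-1/I)\xi-(\mu-1)\pi_m .
$$
The first estimate is nonpositive if $\xi\ge\pi_m$, and the second if $\xi\le\pi_m$. Hence $X\le0$, that is,
$$
d(n)-a(n)\le\frac{\sigma-l(n)}{R}+E(\Lambda)+l(n).
$$
As $R<1$, the right side is largest for $l(n)=l^m$. This proves (ii).
\end{proof}

\vspace{6pt}
\noindent{\bf C. Proof of Theorem \ref{th-cbs}, Parts (iii) and (iv)}

\begin{proof}
An \emph{opening} of length $q$ at time $s$ is a transmission during $[s,s+q]$, not of higher priority, that leaves the CBS queue empty with zero credit. A lower-priority packet of length $\lambda$ at time $0$ is an opening. (If $\lambda=0$, all lower-priority packets below are omitted.)

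A \emph{round} following an opening goes as follows. At time $s+q$, a batch of two or more CBS packets arrives. Let $v$ be its total length without the last packet. The credit needed by the last packet is regained when $\theta$ has advanced by $v/I$. Shortly before that, $\theta$ advances only while the link is idle. We start a lower-priority packet of length $\lambda$ at such an idle instant, when $\theta$ is within $\epsilon$ of that value. The last packet of the batch then starts with credit at least $I(\lambda-\epsilon)$, at a time $e$ with
\begin{equation}\label{eq-round}
\theta(e)-\theta(s)\ge q+v/I+\lambda-\epsilon .
\end{equation}

For (iii), use the opening of length $\lambda$ at time $0$ and one round with a full batch. Take the higher-priority traffic from Lemma \ref{lm-low}, beginning at time $\epsilon$, with $W=2\lambda+(\sigma-l^m)/I-2\epsilon$. The delay $e+l^m-\lambda$ of the last packet is at least $B(R,E(\lambda))-3\epsilon/\delta$.

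For (iv), we may assume $\Lambda>\lambda$ by (iii). Fix $q\in(\lambda,\Lambda)$. Then $l^m<q<l^M$, and $q<\Lambda_1$ or $q<\Lambda_2$. By (\ref{eq-Lam}), for small $\epsilon$,
\begin{equation}\label{eq-credit}
(1-I)q\le I(\lambda-\epsilon).
\end{equation}
Let each flow $j$ send a packet of length $\rho_j\epsilon$ at the times $\epsilon,2\epsilon,\dots$. If $s<e$ are start times of packets not of higher priority, all higher-priority traffic arriving in $(s,e]$ is transmitted in between. It amounts to at least $\rho_u(e-s)-\epsilon$, so
\begin{equation}\label{eq-fluid}
\delta(e-s)\ge\theta(e)-\theta(s)-\epsilon .
\end{equation}
We first construct an opening of length $q$ at whose end the token bucket of the considered queue is full.

\emph{Case $q<\Lambda_1$.} Start a lower-priority packet of length $\lambda$ at time $0$, and let a CBS packet of length $q$ arrive at time $\epsilon$. By (\ref{eq-credit}), its transmission is an opening. By (\ref{eq-fluid}), it departs at least $(\lambda-\epsilon)/\delta-\epsilon+q$ after its arrival. Since $q<\Lambda_1$, this exceeds $q/\rho$ for small $\epsilon$, so the bucket has refilled.

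\emph{Case $q<\Lambda_2$.} Choose $\lambda=q_0<q_1<\dots<q_K=q$ with
$$
\rho_u(q_i-q_{i-1})\le\tfrac12(\mu-1)(\Lambda_2-q).
$$
Begin with the opening of length $\lambda$ at time $0$ and run $K$ rounds. The batch of round $i$ is a packet of length $l^m$ followed by one of length $q_i$, which a full bucket can supply. By (\ref{eq-credit}), the second packet is an opening for the next round. Let $\Delta_i$ be the time from the arrival of batch $i$ to the departure of its second packet. By (\ref{eq-round}), (\ref{eq-fluid}) and (\ref{eq-id}),
\begin{align*}
\delta\Delta_i&\ge q_i-\rho_u(q_i-q_{i-1})+l^m/I+\lambda-2\epsilon\\
&\ge\mu(l^m+q_i)+\tfrac12(\mu-1)(\Lambda_2-q)-2\epsilon .
\end{align*}
For small $\epsilon$ this gives $\rho\Delta_i\ge l^m+q_i$. The bucket is therefore full again after every round.

In either case, let the final opening start at time $s$, and follow it by a round with a full batch. At time $s+\epsilon$, let each flow $j$ send an additional burst $\sigma_j-\rho_j\epsilon$, which keeps it admissible. For the start time $e$ of the last packet, these bursts add at least $\sigma_u-\epsilon$ to the right side of (\ref{eq-fluid}). With (\ref{eq-round}),
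$$
\delta(e-s)\ge q+(\sigma-l^m)/I+\lambda+\sigma_u-3\epsilon .
$$
Since $\Gamma=0$ here, the delay $e+l^m-(s+q)$ is at least $B(R,E(q))-3\epsilon/\delta$. Letting $\epsilon\to0$ and then $q\to\Lambda$ proves (iv).
\end{proof}

\end{document}
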